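# A Note on the Cost of the Maximum Breakdown Point at Arbitrary Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuo (2000) showed that the Stahel-Donoho and Maronna-Yohai statistics reach the maximum affine equivariant breakdown point at an arbitrary dataset when they are tuned to $c$, the largest number of data points on a hyperplane. We show that, in fixed dimension $d$, the work of finding $c$ cannot be avoided. Every affine equivariant statistic that is optimal at all datasets gives an essentially equally fast test for the value of $c$ on integer data, provided that it is computed by an algebraic algorithm or has polynomial bias. The breakdown point of any fixed tuning can be had in linear time. A breakdown point within $n^{\alpha-1}$ of the maximum at all datasets can be had in time $O(n^{\max\{1,d(1-\alpha)\}+\delta})$ for every $\delta>0$. Both constructions may depend on the order of the observations. For $d=2,3$ and $0\le\alpha<1-1/d$, the Strong Exponential Time Hypothesis implies that no affine equivariant statistic with polynomial bias improves the exponent $d(1-\alpha)$.

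**Key words:** Breakdown point, location and scatter statistics, affine equivariance, exact fit, computational lower bound.

## 1 Introduction

The finite sample breakdown point goes back to Donoho and Huber (1983). We use the version for location and scatter of Davies (1987) and Tyler (1994). Let $X$ be a list of $n$ points in $\mathbf R^d$, always counted with multiplicity. A statistic $(T,V)$ *resists $m$ replacements at $X$* if $T(Z)$, $V(Z)$ and $V(Z)^{-1}$ exist and stay bounded as $Z$ ranges over the lists that differ from $X$ in at most $m$ places. Its breakdown point $\epsilon^*(T,V;X)$ is $m/n$ for the least $m\ge0$ that it does not resist.

The statistic is *affine equivariant* if $T(AX+b)=AT(X)+b$ and $V(AX+b)=AV(X)A'$ for all nonsingular $A$ and all $b$. Let $c(X)$ be the largest number of points of $X$ on a hyperplane. We say that $X$ *spans* if $c(X)<n$. The bound of Davies and Tyler for affine equivariant statistics is

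$$n\,\epsilon^*(T,V;X)\le\lfloor (n-c(X)+1)/2\rfloor. \tag{1}$$

Zuo (2000) studied the Stahel-Donoho and Maronna-Yohai statistics built from the median and Tyler's modified median absolute deviation $\mathrm{MAD}_k$. With $h=\lfloor n/2\rfloor+k+1$ and $c(X)<h$, his result reads

$$n\,\epsilon^*(T,V;X)=\min\{n-h+1,\;h-c(X)\}. \tag{2}$$

He noted that (2) meets (1) when $k=\lfloor c(X)/2\rfloor$. However, a fixed $k$ is optimal for at most three values of $c(X)$, and $c(X)$ refers to the uncontaminated data. For $d=1$, Davies and Gather (2005) removed the tuning by letting the scale statistic count ties. In higher dimension, counting ties means searching among hyperplanes. We ask whether every optimal statistic must do such a search, and how much can be saved by giving up a little robustness.

Say that $(T,V)$ has *deficit at most $s$*, for an integer $s\ge0$, if at every $X$ the left side of (1) is at least the right side minus $s$. Equivalently, it resists $m$ replacements at $X$ whenever

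$$2m+c(X)+2s<n. \tag{3}$$

Our lower bounds use one of two hypotheses. The first restricts the algorithm, and the second restricts the statistic.

* An *algebraic algorithm* is a deterministic real RAM program that is correct on all real datasets. It starts from the coordinates and the constants $0,1$, and uses $+,-,\times,\div$ and sign tests at unit cost. It may do ordinary bookkeeping with indices, but it does not round or divide by zero.
* Let $\kappa(X)$ be the ratio of the largest to the smallest nonzero volume of a simplex with vertices in $X$. A statistic with deficit at most $s$ has *polynomial bias* if there is a constant $K$, independent of $n$ and $X$, such that
$$(n\kappa(X))^{-K}\,\mathrm{Cov}(X)\preceq V(Z)\preceq(n\kappa(X))^{K}\,\mathrm{Cov}(X)$$
whenever $Z$ differs from $X$ in at most $m$ places and (3) holds.

The earlier lower bounds known to us concern particular criteria. Erickson, Har-Peled and Mount (2006) reduced testing for general position to least median of squares. Bernholt (2006) proved several robust criteria hard in growing dimension. Such results leave room for a different statistic with the same breakdown point. On the positive side, Rousseeuw's (1993) resampling design gives high breakdown regression in quadratic time for data in general position.

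The note establishes the following for fixed $d$.

(i) Under either hypothesis, every affine equivariant statistic with deficit at most $s$ tests the value of $c$ on integer data to accuracy $4s+3$ (Theorem 2.1). In particular, deficit zero needs $\Omega(n\log n)$ algebraic steps.

(ii) Conversely, $O(\log n)$ tests of accuracy $4s+2$ on subsets of the data suffice for deficit $s$. The breakdown point (2) needs only $O(n)$ steps (Theorem 2.2).

(iii) Deficit $s$ is attained, with polynomial bias, in $O(n^\delta(n+(n/(s+1))^d))$ steps (Theorem 2.3).

(iv) For $d=2,3$ and statistics with polynomial bias, the superlinear part of this trade-off is optimal under the Strong Exponential Time Hypothesis (Theorem 2.4).

The statistics in (ii) and (iii) may depend on the order of the observations; see Remark 2.3. The lower bounds allow such dependence.

## 2 Main results

Implied constants may depend on $d$ and on other fixed parameters. A *$g$-test* for a dataset $Y$ and an integer $\gamma$ must answer "low" if $c(Y)\le\gamma$ and "high" if $c(Y)\ge\gamma+g$. In between, either answer is allowed.

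**Theorem 2.1** *Let $(T,V)$ be affine equivariant with deficit at most $s$ at sample size $n$. Let $Y$ consist of $N\le n/2$ integer points with coordinates bounded in absolute value by $M\ge n$.*

*(a) If an algebraic algorithm computes $V$ in $\tau$ steps, then a $(4s+3)$-test for $(Y,\gamma)$ can be made in $O(\tau+n)$ algebraic steps, whatever $M$ is.*

*(b) If the statistic has polynomial bias, then the test can be made from an approximation within a factor 2 to $\operatorname{trace}V(Z)$ at one integer dataset $Z$. This dataset has $O(\log M)$-bit coordinates and is constructed in time $n(\log M)^{O(1)}$.*

*If $(4s+3)N\le n/2$, the same resources decide exactly whether $c(Y)\le\gamma$.*

PROOF: The last assertion follows by repeating each point $4s+3$ times and multiplying $\gamma$ by $4s+3$. For the rest, we adapt the stretching argument behind (1) to a hyperplane whose position is unknown.

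Increase $\gamma$ by one if necessary, so that $n-\gamma$ is odd, and put $\gamma'=\gamma+4s+2$. It suffices to distinguish $c(Y)\le\gamma$ from $c(Y)\ge\gamma'$. We may assume that $Y$ spans, $\gamma\ge d$ and $\gamma'\le N$, since otherwise an answer is available in $O(n)$ steps.

*The dataset.* Put $w=(n-\gamma-2s-1)/2$, so that $1\le w\le n-N$. Let $\xi=(\Theta,\theta,u)$ consist of a $d\times(d+1)$ matrix and vectors in $\mathbf R^{d+1}$ and $\mathbf R^d$. It has $q=O(1)$ entries. With $v_j=(1,j,\dots,j^d)'$, set

$$P_j=\Theta v_j,\qquad W_j=P_j+t\,(\theta'v_j)\,u\qquad(1\le j\le n),$$

$$Z(\xi,t)=(Y,\;W_1,\dots,W_w,\;P_{w+1},\dots,P_{n-N}).$$

*The parameters.* Let $D$ be a power of two and $B=M^D$. Call an integer polynomial in $(\xi,t)$ *small* if its degree is below $D$ and its norm, the sum of the absolute values of its coefficients, is below $B$. Make the Kronecker substitution

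$$\xi_i^*=B^{D^{i-1}}\quad(1\le i\le q),\qquad t^*=B^{D^q}.$$

Distinct monomials of degree below $D$ become distinct powers of $B$. Thus a nonzero small polynomial takes at $(\xi^*,t^*)$ the sign of its top term. Its leading coefficient with respect to $t$ takes the same sign at $\xi^*$. This proves:

(K) A nonzero small polynomial is nonzero at $(\xi^*,t^*)$, and has the same sign at every $(\xi,t)$ with $\xi$ sufficiently near $\xi^*$ and $t$ sufficiently large.

Take $i\le d$ affinely independent points of $Y$ and $d+1-i$ distinct indices $j$. The affine determinant of those points and the corresponding $P_j$ is a polynomial $f(\xi)$. It is nonzero because any $d+1$ of the $v_j$ are linearly independent, so these $P_j$ can be placed arbitrarily.

Replacing the $P_j$ by the $W_j$ is a rank one change, so the determinant becomes $f(\xi)+tf_1(\xi)$. The polynomial $f_1$ is also nonzero: choose $\theta$ so that only one point moves, and choose $u$ transversal to the opposite facet.

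All these $f,f_1$ have bounded degree and norm $M^{O(1)}$. They are therefore small, and nonzero at $\xi^*$, once $D$ exceeds a constant. We assume this from now on.

It follows that, if $A\subset Y$ contains $d$ affinely independent points, adjoining the $P_j$ at $\xi^*$ does not increase $c(A)$. Indeed, suppose a hyperplane meets $A$ in a set of affine rank $i$. It contains at most $d-i$ of the $P_j$. But that same set lies on some hyperplane together with $d-i$ further points of $A$. The argument also applies to the $W_j$ whenever all $f+tf_1$ are nonzero.

*The low case.* Suppose $c(Y)\le\gamma$, and let $X=(Y,P_1,\dots,P_{n-N})$ at $\xi^*$. Then $c(X)\le\gamma$. The list $Z(\xi^*,t)$ differs from $X$ in $w$ places, and $2w+\gamma+2s=n-1$. By (3),

$$\sup_t\operatorname{trace}V(Z(\xi^*,t))<\infty. \tag{4}$$

*The high case.* Suppose $c(Y)\ge\gamma'$. A hyperplane containing $c(Y)$ points is spanned by them. Hence some $G\subset Y$ with $\gamma'$ points spans a hyperplane $H$.

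Obtain $X'(\xi,t)$ from $Z(\xi,t)$ by keeping $G,W_1,\dots,W_w$ and replacing the other $m'=n-\gamma'-w$ points by $W_{w+1},\dots,W_{n-\gamma'}$. For $\xi$ near $\xi^*$ and $t$ large,

$$c(X'(\xi,t))=\gamma',\qquad 2m'+\gamma'+2s=n-1. \tag{5}$$

The bias bound at $X'$ could depend on $t$. The two parts of the theorem handle this differently.

*Part (a).* Write $\xi^*=(\Theta,\theta,u)$. Since $f_1(\xi^*)\ne0$ for $d$ independent points of $G$, the vector $u$ is transversal to $H$. Let $\ell$ be the affine function that vanishes on $H$ and satisfies $\ell(x+u)=\ell(x)+1$. There is a vector $\lambda$ with $\ell(P_j)=\lambda'v_j$ for all $j$. Put

$$\xi_t=(\Theta,\theta-\lambda/t,u),\qquad g_t(x)=x+(t-1)\ell(x)u.$$

At $(\xi_t,t)$ we have

$$W_j=g_t\big(P_j-\ell(P_j)u+(\theta'v_j)u\big),$$

and $g_t$ fixes $G$. Thus $X'(\xi_t,t)=g_t(X^0)$ for one fixed dataset $X^0$.

By (3) and (5), $V(g_t^{-1}Z(\xi_t,t))\succeq\varepsilon I$ for some $\varepsilon>0$ independent of $t$. The linear part of $g_t$ has eigenvalue $t$. Equivariance therefore gives

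$$\operatorname{trace}V(Z(\xi_t,t))\ge\varepsilon t^2. \tag{6}$$

Now run the algorithm on $Z(\xi^*,t^*)$, and answer "high" exactly when it returns $\operatorname{trace}V>t^*$. Along the path taken, represent each computed number as a fraction of integer polynomials in $(\xi,t)$, without cancellation. Initially the degrees are at most 3 and the norms are $M^{O(1)}$. One operation at most doubles a degree bound and changes a norm bound $L$ to $2L^2$.

So all numerators and denominators, including those in the final comparison, are small for $D=2^{\tau+O(1)}$. The parameters then take $O(\tau+1)$ squarings to compute, and $Z$ takes $O(n)$ further steps.

By (K), all sign tests have the same outcomes at $(\xi^*,t^*)$, $(\xi^*,t)$ and $(\xi_t,t)$ when $t$ is large. The answer is thus correct in the low case by (4), and in the high case by (6).

*Part (b).* Keep $D$ constant and $\xi=\xi^*$. Let $M_1=M^{O(1)}$ bound the absolute values of the nonzero integers $f(\xi^*)$, $f_1(\xi^*)$ and of the coordinates of $Y$ and the $P_j$. Let $t\ge4M_1$.

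In the low case $X$ is integral, so $\kappa(X)\le M^{O(1)}$. Polynomial bias gives $\operatorname{trace}V(Z)\le M^{O(1)}$.

In the high case all $|f+tf_1|$ lie in $[t/2,2M_1t]$. Hence (5) holds and $\kappa(X')\le4M_1$. Also, $W_1$ is at distance at least $t/2$ from the points of $G$, so $\operatorname{trace}\mathrm{Cov}(X')\ge t^2/(8n)$. Polynomial bias gives $\operatorname{trace}V(Z)\ge t^2/M^{O(1)}$.

Take $t$ to be a sufficiently high fixed power of $M$, and compare the approximate trace with $t$. $\square$

**Corollary 2.1** *For every $d\ge1$, an algebraic algorithm computing an affine equivariant statistic with deficit zero needs $\Omega(n\log n)$ steps in the worst case.*

PROOF: Map $N=\lfloor n/6\rfloor$ integers $a$ to the points $(a,a^2,\dots,a^d)$. For $N>d$, the resulting $Y$ has $c(Y)\le d$ exactly when the integers are distinct. Algebraic computation trees deciding distinctness of $N$ integers have depth $\Omega(N\log N)$ (Yao, 1991). Apply Theorem 2.1(a). $\square$

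**Remark 2.1** The corollary uses optimality only at datasets with $c(X)\le3d+3$. The cost therefore appears with very mild departures from general position. $\square$

We turn to the converse. The construction inflates ellipsoids of simplices, as in the resampling algorithm for the minimum volume ellipsoid (Rousseeuw and Leroy, 1987). Its stopping rule follows the univariate rule of Davies and Gather (2005). The main point of the proof is that a bounded number of simplices suffices at every dataset. We use the deterministic net theorem (Chazelle and Matoušek, 1996):

(N) Fix $\varepsilon>0$ and $j$. From $p$ points in $\mathbf R^d$, repetitions allowed, one can select $O(1)$ points in $O(p)$ steps so that every intersection of at most $j$ closed halfspaces containing at least $\varepsilon p$ of the points contains a selected point.

**Theorem 2.2** *There are affine equivariant statistics, possibly depending on the order of the observations, with the following properties.*

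*(a) For each $1\le h\le n$, there is one that takes $O(n)$ algebraic steps and has $n\epsilon^*\ge\min\{n-h+1,h-c(X)\}$ at every $X$.*

*(b) For each $s\ge0$, there is one with deficit at most $s$ and polynomial bias that takes $O(n\log n)$ algebraic steps and $O(\log n)$ calls to any given deterministic $(4s+2)$-test for real datasets of at most $n$ points.*

PROOF: If the observed list $Z$ does not span, leave the statistic undefined. Otherwise scan it greedily for $d+1$ affinely independent points, work in the affine coordinates they define, and transform the result back. This ensures equivariance. The properties of nets, tests and ellipsoids used below are affine invariant, so the analysis may use any coordinates.

*The candidates.* Build a tree of proper flats, with the empty flat, of dimension $-1$, at its root. At a node $F$, apply (N) to $Z\setminus F$ with $j=4d+1$ and $\varepsilon=4^{-d-1}/2$. The children of $F$ are the proper flats spanned by $F$ and a nonempty subset of this net. The tree has bounded size. The union $Q$ of its nets therefore has bounded size and is found in $O(n)$ steps.

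For each nondegenerate simplex $\Delta$ with vertices in $Q$, let $\mu_\Delta$ and $C_\Delta$ be the mean and covariance of its vertices, and put

$$q_\Delta(x)=(x-\mu_\Delta)'C_\Delta^{-1}(x-\mu_\Delta).$$

Let $I_j$ consist of the $j$ points of $Z$ with smallest $q_\Delta$, breaking ties by index. Choose $j$ as follows.

* For (a), take $j=h$ and use linear time selection.
* For (b), say that $j$ *passes* if the test answers "low" on $(I_j,\,2j-n-2s-1)$. By convention, $n$ passes and $0$ fails. Use bisection to find a passing $j$ such that $j-1$ fails.

Let $\rho_\Delta=\max_{I_j}q_\Delta$. Output a pair $(\mu_\Delta,\rho_\Delta C_\Delta)$ with the least determinant. The running times are as stated.

*Normalization.* Suppose $Z$ comes from $X$ by $m$ replacements, with $m$ in the claimed range, and let $S$ be the $n-m$ retained points. In both parts $2m+c(X)<n$. Every proper flat $G$ thus satisfies $|S\setminus G|>m$, whence

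$$|S\setminus G|>\tfrac12|Z\setminus G|. \tag{7}$$

Choose coordinates in which a largest simplex of $X$ has vertices $0,e_1,\dots,e_d$. By Cramer's rule, $X\subset[-1,1]^d$. Each nonzero affine determinant of $X$ has absolute value at least $1/\kappa$, where $\kappa=\kappa(X)$. Take $\eta$ to be a sufficiently small constant multiple of $1/\kappa$. Then:

* Every nondegenerate simplex of $X$ contains a ball of radius $\eta$.
* A subset of $X$ within distance $\eta$ of a $j$-flat has affine dimension at most $j$. Otherwise, extend $j+2$ independent points of it to a simplex of $X$. Moving these points by at most $\eta$ would make its determinant zero, contrary to the choice of $\eta$.

*One candidate is good.* We show that $Q$ contains $d+1$ points of the cube, each after the first at distance at least $\eta$ from the affine hull of its predecessors.

Suppose the points chosen so far span a node $F$, and that $F$ is also spanned by points of $X$. Initially $F$ is empty. Put $p=|Z\setminus F|$. Choose a flat $F'\supsetneq F$ of least dimension such that

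$$|Z\setminus F'|\le4^{-i}p,\qquad i=\dim F'-\dim F.$$

The whole space qualifies, so $F'$ exists. Every hyperplane $G$ of $F'$ containing $F$ has $|Z\setminus G|\ge4^{1-i}p$, by minimality or because $G=F$. By (7),

$$|(S\cap F')\setminus G|>2\cdot4^{-i}p-4^{-i}p=4^{-i}p. \tag{8}$$

In particular, $F'$ is spanned by points of $X$. If $F'$ is a single point, (8) shows that it belongs to the net at $F$, and we choose it.

Otherwise, fix such a $G$. The points of $X\cap F'$ within $\eta$ of $G$ span a flat that contains $F$ and has dimension at most $\dim G$. Extend that flat to a hyperplane of $F'$ and apply (8) to it. We find more than $4^{-i}p$ points of $S\cap F'$ farther than $\eta$ from $G$.

At least half of them lie on one side of $G$ in $F'$. The part of $F'\cap[-1,1]^d$ on that side, at distance at least $\eta$ from $G$, is an intersection of at most $4d+1$ halfspaces. It therefore contains a point of the net at $F$.

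Choose $i$ points in this way, each time taking $G$ to contain $F$ and the points already chosen. Together with $F$ they span $F'$, which is either a child of $F$ or the whole space. The claim follows by induction.

The resulting simplex $\Delta_0$ lies in the cube and has volume at least $\eta^d/d!$. Hence $C_{\Delta_0}$ is bounded and $q_{\Delta_0}\le(2\kappa)^{O(1)}$ on $S$.

*The inflation.* For every candidate, the chosen $j$ satisfies

$$\rho_\Delta\le\max_S q_\Delta,\qquad I_j\cap S\text{ spans}. \tag{9}$$

In (a), this follows from $h\le|S|$ and $h-m>c(X)$.

In (b), condition (3) gives $c(S)\le2|S|-n-2s-1$. Adding a point increases $c$ by at most one, so every index $i$ with $I_i\supset S$ passes. Since $j-1$ fails, the first assertion follows. The second is clear if $j=n$. If $j<n$, passing implies $c(I_j)\le2j-n+2s$, and so

$$c(I_j)+c(S)<2(j+|S|-n)\le2|I_j\cap S|.$$

Thus $I_j\cap S$ cannot lie on a hyperplane.

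*Conclusion.* Applying (9) to $\Delta_0$ gives $\det V\le(2\kappa)^{O(1)}$. Applying it to the selected candidate shows that the ellipsoid $\{x:(x-T)'V^{-1}(x-T)\le1\}$ contains a ball of radius $\eta$ inside the cube. All eigenvalues of $V$ are therefore at least $\eta^2$. Consequently these eigenvalues and $\|T\|$ are at most $(2\kappa)^{O(1)}$.

The eigenvalues of $\mathrm{Cov}(X)$ lie between a constant multiple of $1/n$ and a constant. This proves both resistance and polynomial bias. $\square$

**Remark 2.2** Part (a) reaches (2) for every $k$. With $h=\lfloor(n+d+1)/2\rfloor$, it gives the maximum breakdown point in general position in linear time. Corollary 2.1 thus separates, with no complexity conjecture, the algebraic cost of optimality in general position from that of optimality everywhere. The constants are large, and no claim is made about practical speed or statistical efficiency. $\square$

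To implement the test we need two more standard results. Let $d\ge2$ and let $r$ be a large constant. The constants in $O(r^d)$ and $O(r^{1-1/d})$ below do not depend on $r$.

(C) Given $p$ hyperplanes, repetitions allowed, and a simplex in a space of dimension at most $d$, one can cover the simplex in $O(p)$ steps by $O(r^d)$ subsimplices whose interiors each meet at most $p/r$ of the hyperplanes (Chazelle, 1993; Matoušek, 1992).

(P) A set of $p\ge2r$ distinct points can be partitioned in $O(p)$ steps into at most $r$ classes of size at most $4p/r$, so that every hyperplane splits $O(r^{1-1/d})$ classes (Matoušek, 1992). Here a hyperplane *splits* a class if it contains some but not all of its points. Such a hyperplane crosses the relatively open simplex that encloses the class in Matoušek's theorem.

**Theorem 2.3** *For every $\delta>0$ and $0\le s<n$, there is an affine equivariant statistic, possibly depending on the order of the observations, with deficit at most $s$ and polynomial bias, that is computed in*

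$$O\Big(n^\delta\Big(n+\Big(\frac n{s+1}\Big)^d\Big)\Big)$$

*algebraic steps. On integer data with $L$-bit coordinates, the bit cost is larger by a factor polynomial in $L$ and $\log n$.*

PROOF: By Theorem 2.2(b), it suffices to approximate $c$ for at most $n$ points with error at most $e=(s+1)/2$. Comparing the approximation with $\gamma+2s+1$ then gives a $(4s+2)$-test. For $d=1$, sort the data. For $d\ge2$ we alternate cutting and thinning. Matheny and Phillips (2021) used this scheme, with random thinning, for halfspace discrepancy.

*Thinning.* Fix a rational $\beta\in(0,1/d)$. From a list $P$ of $p\ge2$ points, one can select a list $P'$ of $\lfloor p/2\rfloor$ points in $O(p\log p)$ steps so that

$$\big||P\cap H|-2|P'\cap H|\big|\le C_0p^{1-\beta}\quad\text{for all hyperplanes }H. \tag{10}$$

To do so, first pair equal points as far as possible. Apply (P) recursively to the remaining distinct points, down to classes of bounded size. If its parameter is large enough, a hyperplane splits $O(p^{1-\beta})$ nodes of the resulting tree.

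List these points leaf by leaf and pair consecutive ones. A split pair has a split lowest common ancestor, and each node is that ancestor for $O(1)$ pairs. Keeping one point from every pair gives (10).

*Cutting.* Identify a point $y$ with the form $a\mapsto a'(1,y)$ on $\mathbf R^{d+1}$. For a nonzero subspace $\Lambda$, let $c_\Lambda(P)$ be the largest number of these forms vanishing at a nonzero $a\in\Lambda$. For the whole space this is $c(P)$.

Apply (C) to each facet of the cross-polytope of a basis of $\Lambda$, and take all relatively open faces of the subsimplices. This covers the boundary of the cross-polytope by at most $C_1r^d$ cells. On a cell $\sigma$, let $P_\sigma$ be the forms that take both signs, so that $|P_\sigma|\le|P|/r$. Let $z_\sigma$ count those that vanish identically. The other forms vanish nowhere on $\sigma$. Hence

$$c_\Lambda(P)=\max_\sigma\{z_\sigma+c_{\operatorname{span}\sigma}(P_\sigma)\}. \tag{11}$$

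Indeed, each term counts forms vanishing at a common nonzero vector of $\Lambda$, and a multiple of an optimal vector lies in some cell.

*The recursion.* Put $e'=e/(1+\lceil\log_2n\rceil)$. A call with weight $\omega$ approximates $\omega c_\Lambda(P)$. We start with $\omega=1$ and $\Lambda=\mathbf R^{d+1}$.

1. If $\omega|P|\le e'$, return zero. If $\dim\Lambda=1$, count directly and return.
2. While $|P|\ge2$ and $C_0\omega|P|^{1-\beta}\le e'$, replace $P$ by $P'$ and double $\omega$.
3. Recurse by (11).

Each branch has at most $\log_2n$ thinnings. Each thinning, and the termination, contributes error at most $e'$. The total error is therefore at most $e$.

Put $x=n/e'$. At depth $i$ we have $\omega|P|\le nr^{-i}$. A call at that depth reaches step 3 only if $r^i<x$, and it then has $O((xr^{-i})^{1/\beta})$ points. There are at most $(C_1r^d)^{i+1}$ calls at depth $i+1$, and each spends $O(\log n)$ steps per point received. Since $1/\beta>d$, the total cost is

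$$O\big(n\log n+x^{1/\beta+\log_rC_1}\log^2n\big).$$

Taking $\beta$ close to $1/d$ and $r$ large gives the stated bound.

Finally, change the basis of $\Lambda$ only when its dimension drops. This happens at most $d$ times on a branch, and (N), (C) and (P) are used only with constant parameters. All numbers derived from the coordinates, here and in Theorem 2.2, are thus rational expressions of bounded degree in boundedly many points. They have $O(L+\log n)$ bits. $\square$

**Remark 2.3** An initial random shuffle makes these statistics permutation invariant in distribution, and the guarantees hold for every shuffle.

Exact invariance costs $O(n^d\log n)$ extra steps, which leaves the bound for $s=0$ unchanged. Center $Z$ at its mean. Complete each independent $(d-1)$-tuple of centered points to a frame, using a vector orthogonal to them for $\mathrm{Cov}(Z)^{-1}$. Take both signs of this vector, scaled so that the largest absolute last coordinate of the data is 1. Sort the data in each frame and evaluate the statistic on the lexicographically least list. Then average its images over the frames that give this list. Each image is the statistic at a reordering of $Z$, so the average obeys the same bounds. $\square$

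It remains to show that the exponent is right. The Strong Exponential Time Hypothesis (SETH; see Impagliazzo and Paturi, 2001) states that for every $\varepsilon>0$ there is a $k$ such that no deterministic algorithm solves $k$-SAT on $v$ variables in time $O(2^{(1-\varepsilon)v})$. Lower bounds for collinearity were traditionally based on the 3SUM hypothesis, which Alman and Vassilevska Williams (2026) refuted; see Fischer (2026) on the resulting search for other foundations.

We therefore prove the geometric lemma that we need from SETH. It is auxiliary, and no novelty is claimed for it. Encoding by residues is a familiar device, and the use of spheres and a generic projection follows Solymosi and Stojaković (2013).

**Lemma 2.1** *Assume SETH. Let $d\ge2$, $d_*=\min\{d,3\}$ and $\delta>0$. No deterministic algorithm decides whether $c(Y)\le\gamma$, for $N$ integer points in $\mathbf R^d$ with $L$-bit coordinates, in time $N^{d_*-\delta}L^{O(1)}$.*

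PROOF: Embedding $Y$ in a hyperplane of the next dimension and adding $N$ copies of a point outside it increases $c$ by exactly $N$. So we may assume $d\in\{2,3\}$, and also $\delta<1$. Suppose the algorithm exists, and take a $k$-SAT formula with $v$ variables, $v$ large.

*Encoding.* Fix large constants $b$ and $r$. Divide the variables evenly into $db$ blocks, indexed by $(i,l)$ with $i\le d$ and $l\le b$. Put $p=\lceil2^{\lceil v/(db)\rceil/r}\rceil$, so that $p^{dbr}=O(2^v)$. Choose distinct primes $p_{il}$ between $p$ and $2^{db}p$. For each block, fix an efficiently computable map from $(\mathbf Z/p_{il}\mathbf Z)^r$ onto its assignments.

Let $x_1,\dots,x_d$ be the origin and the unit vectors of $\mathbf Z^{d-1}$. Let $E_{d+1},\dots,E_p$ run through all sets of $k$ blocks, with repetitions. For $d<j\le p$, choose $x_j\in\mathbf Z^{d-1}$ such that

$$x_j\equiv x_i\pmod{p_{il}}\quad\text{for all }(i,l)\in E_j, \tag{12}$$

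and such that any $d$ of the $x_j$ are affinely independent.

A greedy choice achieves this with coordinates $O(p^{k+2})$. Indeed, the Chinese remainder theorem gives a grid of solutions to (12) with spacing $O(p^k)$. A subgrid with $p^2+1$ points per side cannot be covered by the at most $p^2$ forbidden hyperplanes. The search takes time $p^{O(1)}$, with an absolute exponent.

Take $R=O(p^{b+k+2})$ sufficiently large. For $j\le d$, let $A_j$ be all integer points of $[-R,R]^r$. For $j>d$, let $A_j$ consist of those integer points of this cube whose residues modulo the $p_{il}$, $(i,l)\in E_j$, encode assignments satisfying every clause supported on $E_j$.

The formula is satisfiable exactly when some affine map $\phi:\mathbf R^{d-1}\to\mathbf R^r$ has $\phi(x_j)\in A_j$ for all $j$. For such a map has integer coefficients, so by (12) the residues $\phi(x_i)\bmod p_{il}$ encode a satisfying assignment. Conversely, a satisfying assignment can be encoded in vectors $\phi(x_1),\dots,\phi(x_d)$ with entries $O(p^b)$, and these determine a suitable map.

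*Removing other rich flats.* Enumerate the $O(p^{12b})$ possibilities $\Gamma$ for the Gram matrix of these $d$ vectors. If $\beta_j$ denotes the barycentric coordinates of $x_j$, the correct $\Gamma$ gives $\|\phi(x_j)\|^2=\beta_j'\Gamma\beta_j$. Put

$$U_\Gamma=\{(x_j,y):\ j\le p,\ y\in A_j,\ \|y\|^2=\beta_j'\Gamma\beta_j\}.$$

Consider a $(d-1)$-flat. If it projects onto $\mathbf R^{d-1}$, it is the graph of an affine map $\phi$. It can then contain $p$ points of $U_\Gamma$ only if $\phi(x_j)\in A_j$ for all $j$.

Otherwise it lies over at most $d-1$ of the $x_j$. Over each, it meets the sphere in at most two points or in a circle. A circle contains only $R^{o(1)}$ integer points of $[-R,R]^r$, by the following standard argument.

If there are three such points, use them as an affine frame. By Cramer's rule, all integer points of their plane have coordinates with a common denominator $R^{O(1)}$. Clearing denominators and completing squares injects the points of the circle into the integer solutions of $z_1^2+D_1z_2^2=D_2$, with $1\le D_1,D_2\le R^{O(1)}$. Counting ideals of norm $D_2$ and units in $\mathbf Q(\sqrt{-D_1})$ bounds their number by six times the number of divisors of $D_2$. This is $R^{o(1)}$.

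Flats of the second kind therefore contain fewer than $p$ points. So the formula is satisfiable exactly when some $U_\Gamma$ has at least $p$ points on a $(d-1)$-flat.

*Projection and running time.* Map $U_\Gamma$ linearly to $\mathbf Z^d$. For each affinely independent $(d+1)$-subset, the projected determinant is a nonzero polynomial in the entries of the map, of degree $d$ and norm $R^{O(1)}$. The Kronecker substitution makes all these determinants nonzero, using $O(v)$-bit entries. The formula is then satisfiable exactly when one of the projected datasets has $c\ge p$.

Each dataset has $O(p^{(b+k+2)r+1})$ points and can be listed within that time, up to a polynomial in $v$. The total time is thus at most

$$p^{12b+(d-\delta)((b+k+2)r+1)}\,v^{O(1)}.$$

For $b$ and $r$ large, the exponent of $p$ is at most $(d-\delta/2)br$. This solves $k$-SAT in time $2^{(1-\delta/(2d))v}v^{O(1)}$ for every $k$, contradicting SETH. $\square$

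**Theorem 2.4** *Assume SETH. Let $d\ge2$, $d_*=\min\{d,3\}$, $0\le\alpha<1-1/d_*$ and $\delta>0$. Suppose $(T,V)$ is affine equivariant, with deficit at most $\lfloor n^\alpha\rfloor$ and polynomial bias. Then no deterministic algorithm computes $\operatorname{trace}V$ within a factor 2, at all integer datasets with $L$-bit coordinates where $V$ exists, in time*

$$n^{d_*(1-\alpha)-\delta}L^{O(1)}.$$

PROOF: By increasing $\alpha$ slightly and decreasing $\delta$, we may take $\alpha$ rational. Given $N$ integer points, put $n=\lceil(14N)^{1/(1-\alpha)}\rceil$ and $s=\lfloor n^\alpha\rfloor$. Then $(4s+3)N\le n/2$. By Theorem 2.1(b), the supposed algorithm decides whether $c(Y)\le\gamma$ in time

$$\big(n+n^{d_*(1-\alpha)-\delta}\big)(L+\log n)^{O(1)}.$$

Since $1/(1-\alpha)<d_*$, this is $O(N^{d_*-\delta'}L^{O(1)})$ for some $\delta'>0$, contrary to Lemma 2.1. $\square$

**Remark 2.4** (i) For $d=2,3$, under SETH and among statistics with polynomial bias, Theorems 2.3 and 2.4 match. Optimality at all datasets has time exponent $d$, although any fixed tuning in (2) has exponent 1. Nearly linear time brings the breakdown point within $n^{-1/d}$ of the maximum at all datasets, and the exponent $1/d$ cannot be increased.

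(ii) The bias assumption can be dropped for algebraic algorithms whose uncancelled fractions have bounded degree in the data and coefficients of size $n^{O(1)}$. For these, $D$ can be constant in the proof of Theorem 2.1(a). All numbers then have $O(\log M)$ bits, and Lemma 2.1 gives the same lower bound on the number of steps.

(iii) For $d\ge4$ we have not closed the gap between the exponents $3(1-\alpha)$ and $d(1-\alpha)$ under SETH. Theorem 2.1(a) would close it for all algebraic algorithms, with $\alpha<1-1/d$, if testing $N$ integer points for general position needs $N^{d-o(1)}$ algebraic steps. That is the kind of hypothesis used by Erickson, Har-Peled and Mount (2006), and none of our theorems assumes it. $\square$
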